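# A short proof of strong convergence of a self-adaptive method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Postolache and Liou proved that a self-adaptive viscosity method converges strongly for every consistent split feasibility problem in real Hilbert spaces. They assume that the viscosity weights tend to zero and are not summable, that the relaxation parameters stay in a compact subset of $(0,2)$, and that the contraction constant is below $\sqrt2/2$. We give a short proof, valid for every contraction constant below $1$. It combines one expansion of a square with one inequality that does not involve the iteration. It needs no preliminary bound on the iterates, no subsequences of them, no distinction between monotone and nonmonotone behaviour, and no auxiliary lemma on real sequences.

**MSC:** 47J25; 47J20; 65J15

**Keywords:** split feasibility problem; self-adaptive step-size; viscosity method; strong convergence; minimum-norm solution

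## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear operator lies in a second closed convex set. It models constrained inverse problems, such as those of image reconstruction.

Byrne's CQ algorithm [2] solves the SFP by projecting onto the two sets, with a step-size limited by the norm of the operator. López, Martín-Márquez, Wang and Xu [3] removed the need to know this norm by using a step-size of Polyak's type [4]. Convergence in norm is commonly obtained by adding an anchor, following Halpern [5], or a contraction, following Moudafi [6]. Yao, Postolache and Liou [7] combined the self-adaptive step with a contraction and proved strong convergence to a distinguished solution. Their results were later refined by Zhou and Wang [8].

The difficulty is that the distance from the iterates to the limit need not decrease. The proof in [7] separates two cases and uses lemmas of Maingé [9] and Xu [10]. Shorter arguments for related methods either move the case analysis into a lemma on real sequences [11–14], or select a subsequence along which an upper limit is attained [15, 16].

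In this paper we prove the main theorem of [7] without these devices. The one troublesome term in the error recursion is bounded, at every point of the constraint set, by a small error plus a multiple of the residual. The self-adaptive step eventually absorbs that multiple, and the remaining recursion can be solved explicitly. Convergence to the minimum-norm solution follows as a special case.

## 2 Framework and preliminary results

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. The SFP consists in finding an element of the closed convex set
$$\Gamma=\{x\in C: Ax\in Q\}.$$
Put
$$f(x)=\tfrac12\|Ax-P_QAx\|^2,\qquad \nabla f(x)=A^*(Ax-P_QAx),$$
where $P_Q$ is the metric projection onto $Q$. The second expression is the gradient of the first, but we use only its formula. The distance to $Q$ is nonnegative, convex and continuous, so $f$ is convex and continuous. Its zeros in $C$ are exactly the points of $\Gamma$.

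For comparison, we recall how convergence to the intended limit $z$ is usually proved. One first shows that the iterates $x_n$ are bounded. With $s_n=\|x_n-z\|^2$, one then derives an estimate such as
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+2\alpha_n\langle u,x_{n+1}-z\rangle-r_n.\tag{1}$$
Here $\alpha_n$ is the viscosity weight, $\kappa>0$, the vector $u$ is normal to $\Gamma$ at $z$, and $r_n\ge0$ is a residual. We know of three ways to continue.

1. Treat separately the cases in which $s_n$ is or is not eventually decreasing, using Maingé's indices in the second case [7, 9].
2. Apply a lemma that contains such an analysis, and verify its hypothesis along subsequences. Lemmas of this kind are due to Saejung and Yotkaew [11] and He and Yang [12]. See [13] for a simplified treatment of a related SFP method, and [14, Lemma 3.1] for a recent variant.
3. Set $b_n=2\langle u,x_{n+1}-z\rangle-r_n/\alpha_n$ and prove that $\limsup b_n$ is finite. Use a subsequence attaining it to show that it is nonpositive, and apply Xu's lemma; compare [15, 16].

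Each route finds a subsequence with vanishing residual, compares $x_{n+1}$ with $x_n$ along it, and identifies its weak cluster points. The third is the closest to ours, since it also divides the residual by $\alpha_n$. We will bound the resulting expression on the whole of $C$, so that nothing has to be known about the iterates.

Besides Banach's contraction principle, we use two textbook facts [17, Section 5.1 and Corollary 3.23].

**(P)** The projection $P_S$ onto a nonempty closed convex subset $S$ of a Hilbert space is nonexpansive. A point $p\in S$ equals $P_Sv$ if and only if $\langle v-p,y-p\rangle\le0$ for all $y\in S$.

**(M)** A continuous convex real function on a Hilbert space attains its minimum on every nonempty bounded closed convex set.

The first lemma is standard; compare [3].

**Lemma 2.1** *For $z\in\Gamma$ and $x\in H_1$,*
$$\langle\nabla f(x),x-z\rangle\ge2f(x),\qquad\|\nabla f(x)\|^2\le2\|A\|^2f(x).$$
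*In particular, if $\Gamma\neq\emptyset$, then $\nabla f(x)=0$ implies $f(x)=0$.*

*Proof* Let $r=Ax-P_QAx$, so that $\|r\|^2=2f(x)$. Since $Az\in Q$, (P) gives
$$\langle A^*r,x-z\rangle=\|r\|^2+\langle r,P_QAx-Az\rangle\ge\|r\|^2.$$
The second inequality follows from $\|A^*r\|\le\|A\|\|r\|$. $\square$

The second lemma replaces the subsequence arguments.

**Lemma 2.2** *Let $z\in\Gamma$ and $u\in H_1$ satisfy $\langle u,x-z\rangle\le0$ for all $x\in\Gamma$. For every $\varepsilon>0$ there is $K\ge0$ such that*
$$\langle u,x-z\rangle\le\varepsilon\bigl(1+\|x-z\|^2\bigr)+Kf(x)\qquad\text{for all }x\in C.\tag{2}$$

*Proof* Since $f\ge0$, we need only consider the points of
$$D=\bigl\{x\in C:\ \varepsilon(1+\|x-z\|^2)\le\langle u,x-z\rangle\bigr\},$$
and we may assume $D\ne\emptyset$. This set is closed, convex and disjoint from $\Gamma$. By the Cauchy–Schwarz inequality, $\|x-z\|\le\|u\|/\varepsilon$ on $D$. By (M), $f$ attains a minimum $m$ on $D$, and $m>0$ because $D\subset C\setminus\Gamma$. With $K=\|u\|^2/(\varepsilon m)$, every $x\in D$ satisfies $\langle u,x-z\rangle\le\|u\|^2/\varepsilon\le Kf(x)$. $\square$

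Inequality (2) has the form of Ehrling's classical inequality [18]. The idea of offsetting a normal term against a penalty appears in Attouch and Czarnecki [19], under a summability condition that is not needed here; see also [20, (13)]. On bounded sets, the related principle that approximate fixed points approximately satisfy the variational inequality is used in proof mining [21]. The quadratic term in (2) makes the inequality global, and this is what removes the boundedness step.

## 3 Main results

Let $\psi:C\to H_1$ satisfy $\|\psi(x)-\psi(y)\|\le\delta\|x-y\|$ for all $x,y\in C$, where $\delta\in[0,1)$. Let $\{\alpha_n\}\subset(0,1)$ and $\{\rho_n\}\subset(0,2)$.

**Algorithm 3.1** Choose $x_0\in C$. For $n\ge0$, put
$$d_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2}\,\nabla f(x_n),$$
with $d_n=0$ if $\nabla f(x_n)=0$, and
$$x_{n+1}=P_C\bigl[\alpha_n\psi(x_n)+(1-\alpha_n)(x_n-d_n)\bigr].\tag{3}$$

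The algorithm in [7] stops when $\nabla f(x_n)=0$. For a consistent problem, Lemma 2.1 then gives $x_n\in\Gamma$. The convergence assertion of [7] concerns the runs that never stop, and these coincide with (3). Hence the following theorem contains [7, Theorem 3.1], where $\delta<\sqrt2/2$.

**Theorem 3.1** *Let $\Gamma\ne\emptyset$, and let the parameters satisfy*

(a) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(b) *$\inf_n\rho_n(2-\rho_n)>0$.*

*Then the sequence (3) converges in norm to the unique point $z\in\Gamma$ with*
$$\langle z-\psi(z),z-x\rangle\le0\qquad\text{for all }x\in\Gamma.\tag{4}$$

*Proof* By (P), condition (4) says that $z=P_\Gamma\psi(z)$. The map $P_\Gamma\psi$ is a contraction of $\Gamma$, so there is exactly one such $z$. Write
$$u=\psi(z)-z,\qquad s_n=\|x_n-z\|^2,\qquad\beta_n=\frac{\alpha_n}{1-\alpha_n}.$$
By (b), there is $c>0$ with $2c\|A\|^2\le\rho_n(2-\rho_n)$ for all $n$. If $\nabla f(x_n)\ne0$, Lemma 2.1 gives
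$$\langle d_n,x_n-z\rangle-\|d_n\|^2\ge\rho_n(2-\rho_n)\frac{f(x_n)^2}{\|\nabla f(x_n)\|^2}\ge cf(x_n).\tag{5}$$
If $\nabla f(x_n)=0$, both ends of (5) vanish, so the inequality between them still holds.

Subtracting $z$ from the point projected in (3) leaves
$$\alpha_n\bigl(\psi(x_n)-\psi(z)\bigr)+(1-\alpha_n)\bigl(x_n-z+\beta_nu-d_n\bigr).$$
The nonexpansiveness of $P_C$ and the convexity of $\|\cdot\|^2$ therefore give the first line below. The second uses $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, and the third uses (5):
$$\begin{aligned}
s_{n+1}&\le\alpha_n\delta^2s_n+(1-\alpha_n)\|x_n-z+\beta_nu-d_n\|^2\\
&\le\alpha_n\delta^2s_n+(1-\alpha_n)\Bigl[s_n+2\langle\beta_nu-d_n,x_n-z\rangle+2\beta_n^2\|u\|^2+2\|d_n\|^2\Bigr]\\
&\le\bigl(1-(1-\delta^2)\alpha_n\bigr)s_n+2\alpha_n\Bigl[\langle u,x_n-z\rangle-\frac{c}{\beta_n}f(x_n)+\beta_n\|u\|^2\Bigr].
\end{aligned}\tag{6}$$

Fix $\varepsilon>0$ so small that $\kappa=1-\delta^2-2\varepsilon>0$. By (4), Lemma 2.2 applies and provides a constant $K$. Since $\beta_n\to0$, there is $N$ such that $c/\beta_n\ge K$ and $\beta_n\|u\|^2\le\varepsilon$ for all $n\ge N$. For these $n$, inequality (2) at $x_n\in C$ bounds the last bracket in (6) by $\varepsilon(2+s_n)$. Thus $s_{n+1}\le(1-\kappa\alpha_n)s_n+4\varepsilon\alpha_n$, that is,
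$$s_{n+1}-\frac{4\varepsilon}{\kappa}\le(1-\kappa\alpha_n)\Bigl(s_n-\frac{4\varepsilon}{\kappa}\Bigr).$$
The factors $1-\kappa\alpha_n$ are positive, so iteration yields
$$s_n\le\frac{4\varepsilon}{\kappa}+s_N\prod_{k=N}^{n-1}(1-\kappa\alpha_k),\qquad n\ge N.\tag{7}$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Hence $\limsup_ns_n\le4\varepsilon/(1-\delta^2-2\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $x_n\to z$. $\square$

The choice $\psi=0$ recovers the second algorithm and theorem of [7].

**Algorithm 3.2** Choose $x_0\in C$. With $d_n$ as in Algorithm 3.1, put
$$x_{n+1}=P_C\bigl[(1-\alpha_n)(x_n-d_n)\bigr],\qquad n\ge0.\tag{8}$$

**Theorem 3.2** *If $\Gamma\ne\emptyset$ and (a), (b) hold, then the sequence (8) converges in norm to the element of $\Gamma$ of least norm.*

*Proof* For $\psi=0$, the limit in Theorem 3.1 is $z=P_\Gamma0$. $\square$

## 4 Concluding remarks

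Two choices make the proof short. First, (6) evaluates the normal term and the residual at the same point $x_n$, whereas (1) involves both $x_n$ and $x_{n+1}$. This costs a factor $2$ in front of $\|d_n\|^2$, which the factor $2$ in the first inequality of Lemma 2.1 pays for. Second, Lemma 2.2 compares these two terms on all of $C$. Weak compactness is still present, but only through (M), applied to the intersection of $C$ with a ball.

The proof also shows that the convergence in Theorem 3.1 is uniform for $x_0$ in a bounded subset of $C$. Indeed, $N$ in (7) does not depend on $x_0$. Moreover, (6) gives $s_{n+1}\le s_n+2\|u\|\sqrt{s_n}+2\beta_n\|u\|^2$, so $s_N$ is bounded on such a set.

The relaxation range $0<\inf_n\rho_n\le\sup_n\rho_n<4$ of [3] needs only one change. Choose $\eta>0$ with $(1+\eta)\sup_n\rho_n<4$, and use
$$\|\beta_nu-d_n\|^2\le(1+\eta^{-1})\beta_n^2\|u\|^2+(1+\eta)\|d_n\|^2$$
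in (6). The numbers $\rho_n(4-(1+\eta)\rho_n)$ have a positive lower bound, so Lemma 2.1 gives
$$2\langle d_n,x_n-z\rangle-(1+\eta)\|d_n\|^2\ge2cf(x_n)$$
for some $c>0$. The last line of (6) then holds with $\beta_n\|u\|^2$ multiplied by $(1+\eta^{-1})/2$, and the argument ends as before.

We claim no priority for the wider ranges of $\delta$ and $\rho_n$; the contribution is the proof. The full texts of [8, 13, 15, 16] were not available to us, so our comparison is with the three schemes of proof as described in Section 2.
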